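# Generalized Functional Linear Models with Single-Index Interactions: Efficient Estimation and a Sharp Sampling Threshold over Links of Finite Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the generalized functional linear model in which a scalar response depends on a fixed number of principal component scores and on their single-index interaction with other covariates. Li, Wang and Carroll (2010) obtained root-$n$ asymptotic normality for the parametric part when each of $n$ curves is measured at $m\ge Cn^{\kappa}$ points, $\kappa>5/4$. Their variance is inflated by the estimation of the eigenfunctions. We improve both the sampling requirement and the variance.

We consider Lipschitz curves observed with noise at random times and a link with $s\ge2$ continuous derivatives. Under moment and nondegeneracy conditions and a known bound on the parameters, we construct an estimator that is root-$n$ asymptotically normal whenever $m\ge cn^{1/s}/\log n$ for some $c>0$. Its variance never exceeds that of the plug-in approach, and can be smaller by an arbitrarily large factor. For the standard exponential families it attains the semiparametric information bound for fully observed curves, which we derive. The condition on $m$ is necessary in the worst case over links: whenever it fails, there is a $C^s$ link for which no estimator is root-$n$ consistent at every distribution in the model.

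**Keywords:** Functional data analysis; Interactions; Measurement error; Polynomial approximation; Principal components; Semiparametric efficiency; Single index models

## 1 Introduction

This paper concerns the regression of a scalar response on a random curve whose effect is modified by other covariates. Li, Wang and Carroll (2010), henceforth LWC, described the modification by a single-index function multiplying the leading principal component scores. Their Theorem 4 gives a normal limit, with covariance $\mathscr A^-(\mathscr B+\mathscr B_1)\mathscr A^-$, when estimated scores are plugged into a quasi-likelihood procedure. The term $\mathscr B_1$ is the cost of functional principal component analysis (FPCA). Liu, Li, Carroll and Wang (2022) later obtained root-$n$ normality in functional linear models with a diverging number of such interactions. FPCA error has also been followed through other regressions by Wong, Li and Zhu (2019), Zhou, Yao and Zhang (2023), Li, Hoch and Kosorok (2025) and Chou and Chiou (2026).

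To our knowledge, two questions about the model of LWC have remained open. The first is whether the cost $\mathscr B_1$ must be paid in full. The second is how many measurements per curve are needed. LWC use more than $n^{5/4}$. In panel data, bias corrections of a fixed order are available (Dhaene and Jochmans, 2015; Bonhomme, Jochmans, Newey and Weidner, 2026). With $s$ derivatives they suggest that about $n^{1/s}$ measurements might suffice, but they do not cover estimated eigenfunctions or an unknown interaction function.

After setting out the model in Section 2, we take the questions in turn. Both answers use the regularity conditions (C1) and (C2) of Section 3.2.

Section 3 treats fully observed curves. The model places the coefficient function in the span of the leading eigenfunctions, so the response carries information about them. A related phenomenon underlies envelope methods (Cook, Helland and Su, 2013). We compute the resulting information bound for the standard exponential families. The FPCA error acts as a random effect, and the optimal weighting is an infinite-dimensional version of that in mixed models (Henderson, 1975). See Ackerberg, Chen, Hahn and Liao (2014) for the general principle of reweighting second-step moments.

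Section 4 treats noisy measurements at random times. For a $C^s$ link, we attain the same covariance provided that
$$\liminf_{n\to\infty}\ m\,n^{-1/s}\log n>0 .$$
We also show that this condition cannot be weakened over the class of $C^s$ links. LWC assume $s=3$, so their $n^{5/4}$ becomes $n^{1/3}/\log n$.

The construction is a form of corrected score (Nakamura, 1990). It borrows the unbiased estimation of approximating polynomials of logarithmic degree from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011), localized as in Han, Jiao and Weissman (2018). It also uses cross-fitting (Chernozhukov et al., 2018). The lower bound uses oscillating perturbations, as in deconvolution (Fan, 1991).

Section 5 gives an example with unbounded efficiency gain, and Section 6 concludes. All proofs are in the Appendix.

## 2 Model and Data Structure

Let $(Y_i,X_i,Z_i)$, $i=1,\dots,n$, be independent copies of $(Y,X,Z)$. Here $X$ is a process on $[0,1]$ with unknown mean $\mu_X$ and covariance operator $R$. Let $(\omega_j,\psi_j)$ be the eigenpairs of $R$. The sign of $\psi_j$, and of its estimator, is fixed by requiring a positive inner product with a given function not orthogonal to $\psi_j$. Put $X^c=X-\mu_X$, $\xi_j=\langle X^c,\psi_j\rangle$ and $\xi=(\xi_1,\dots,\xi_p)^{\rm T}$, with $p$ fixed and known.

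Let $Z_1$ be a subvector of $Z$. For $\Theta=(\alpha_1,\alpha_2,\beta,\theta)$, $\vartheta=(\Theta,S)$ and $x\in\mathbb R^p$, write
$$a_\vartheta=\alpha_1+S(\theta^{\rm T}Z_1)\alpha_2,\qquad \eta_\vartheta(x)=a_\vartheta^{\rm T}x+\beta^{\rm T}Z .$$
At the true value $\vartheta_0=(\Theta_0,S_0)$ we write $a$ and $\eta_0(\cdot)$, and set $\eta=\eta_0(\xi)$, $\mathcal U=\theta_0^{\rm T}Z_1$ and $\gamma=\alpha_{2,0}^{\rm T}\xi$. With a known inverse link $\mu$ and a known variance function $V$, the model is
$$E(Y\mid X,Z)=\mu(\eta),\qquad {\rm var}(Y\mid X,Z)=\sigma^2V\{\mu(\eta)\},\quad \sigma^2>0. \tag{1}$$

For identifiability, $ES_0(\mathcal U)=0$, and $\alpha_2$ and $\theta$ are unit vectors with positive first coordinates. We drop these two first coordinates and regard $\Theta$ as a free vector in $\mathbb R^q$. The Jacobians of $\alpha_2$ and $\theta$ with respect to their free coordinates are $\dot\alpha_2$ and $\dot\theta$.

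In place of $X_i$ we observe the times $t_{ij}$ and the values
$$W_{ij}=X_i(t_{ij})+U_{ij},\qquad j=1,\dots,m,\quad m=m_n. \tag{2}$$

## 3 Efficiency With Fully Observed Curves

### 3.1 Weighting for the FPCA Error

Let $\rho=\mu'/V(\mu)$, $w=\rho(\eta)\mu'(\eta)$ and $\varepsilon=\{Y-\mu(\eta)\}\rho(\eta)$, so that $E(\varepsilon^2\mid X,Z)=\sigma^2w$. The derivative of the linear predictor in $\Theta$, with $S$ kept centered, is
$$D=\Big(\xi,\ \ S_0(\mathcal U)\dot\alpha_2^{\rm T}\xi,\ \ Z,\ \ \gamma\,\dot\theta^{\rm T}\big[S_0'(\mathcal U)Z_1-E\{S_0'(\mathcal U)Z_1\}\big]\Big). \tag{3}$$

Let $G_j$ be the inverse of $\omega_j-R$ on the orthogonal complement of $\psi_j$, with $G_j\psi_j=0$. In the Hilbert space $\mathbb R\times(\mathbb R\times L^2[0,1])^p$ define
$$F=\big(\gamma,\ (a_j,\ a_jX^c)_{j\le p}\big),\qquad \phi=\big(-S_0(\mathcal U),\ (-\xi_j,\ \xi_jG_jX^c)_{j\le p}\big),\qquad \Sigma=E(\phi\otimes\phi), \tag{4}$$
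where $(u\otimes v)x=\langle v,x\rangle u$. Then $E\phi=0$. To first order, estimating $\mu_X$, the $\psi_j$ and the centering of $S$ shifts $\eta$ by the inner product of $F$ with the sample mean of $\phi$.

We next project out the nonparametric component. Put $\mathbf D=(D,F)$ and
$$A(u)=E(w\gamma\mathbf D\mid\mathcal U=u),\qquad B(u)=E(w\gamma^2\mid \mathcal U=u),\qquad \lambda=\frac{E\{A(\mathcal U)/B(\mathcal U)\}}{E\{1/B(\mathcal U)\}} .$$
Let $\pi=(A-\lambda)/B$ and $\mathbf D^\perp=(D^\perp,F^\perp)=\mathbf D-\gamma\pi(\mathcal U)$. Then
$$E\pi(\mathcal U)=0,\qquad E(w\gamma\mathbf D^\perp\mid\mathcal U)=\lambda. \tag{5}$$
Hence $\Omega=E(w\mathbf D^\perp\otimes\mathbf D^\perp)$ also equals $E(w\mathbf D^\perp\otimes\mathbf D)$. Denote its block columns by $\Omega_D,\Omega_F$, and its blocks by $\Omega_{DD},\Omega_{DF}$ and so on. Define
$$\mathscr A=\Omega_{DD},\qquad\mathscr B=\sigma^2\mathscr A,\qquad\mathscr B_1=\Omega_{DF}\Sigma\Omega_{FD},$$
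$$\mathscr C=\Omega_{DF}\Sigma^{1/2}\big(\sigma^2+\Sigma^{1/2}\Omega_{FF}\Sigma^{1/2}\big)^{-1}\Sigma^{1/2},\qquad \mathscr I=\sigma^{-2}(\mathscr A-\mathscr C\Omega_{FD}). \tag{6}$$
Finally, with $\mathscr K=(I,-\mathscr C)$, let
$$\Upsilon=(\mathscr K\Omega_D)^{-1}\mathscr K(\varepsilon\mathbf D^\perp-\Omega_F\phi). \tag{7}$$

Replacing $\mathscr C$ by zero in (7) gives the influence function $\Upsilon_0$ of the plug-in quasi-score. Its covariance is $\mathscr A^{-1}(\mathscr B+\mathscr B_1)\mathscr A^{-1}$, the counterpart of the sandwich in Theorem 4 of LWC. Our matrices are formed in free coordinates and after projection. Our $\mathscr B_1$ also accounts for centering $X$ and $S$.

### 3.2 Asymptotic Theory

Write $\|x\|_L=1+\sup|x|+{\rm Lip}(x)$.

**Assumption (C1)**

**(C1.1)** $Z$ is bounded and $E(ZZ^{\rm T})$ is nonsingular. The support of $Z_1$ is a compact convex set $\mathscr D$, on which $Z_1$ has a density bounded away from zero and infinity.

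**(C1.2)** For an integer $s\ge2$, $\mu\in C^s(\mathbb R)$ and $\mu'>0$. The function $V(\mu)$ is positive and continuous.

**(C1.3)** For a known $u_0$, $|Z_1|\le u_0$. A known $K_0$ strictly exceeds $|\alpha_{1,0}|$, $|\beta_0|$ and, on $[-u_0,u_0]$, the quantities $\sup|S_0|$, $\sup|S_0'|$ and ${\rm Lip}(S_0')$. The variable $S_0(\mathcal U)$ is not degenerate.

**(C1.4)** ${\rm cov}(\xi\mid Z)\ge cI$ for some $c>0$.

**Assumption (C2)**

**(C2.1)** The $t_{ij}$ are i.i.d. with an unknown Lipschitz density $f$ bounded away from zero. The $U_{ij}$ are i.i.d. with mean zero and all moments finite. The times, the errors and the triples $(Y_i,X_i,Z_i)$ are mutually independent.

**(C2.2)** $\omega_1>\dots>\omega_p>\omega_{p+1}\ge0$.

**(C2.3)** For each $c>0$, every conditional moment given $Z$ of the following variable is bounded:
$$|Y|+\|X\|_L+\sup_{|u|\le c\|X\|_L}\Big[\sum_{k=0}^s|\mu^{(k)}(u)|+\rho(u)+V\{\mu(u)\}\Big].$$

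Condition (C2.3) holds for every link satisfying (C1.2) when $Y$ and $\|X\|_L$ are bounded. It also holds in the normal linear, logistic, probit and Poisson log-linear models when $X$ is Gaussian with Lipschitz paths and independent of $Z$.

**THEOREM 1** *(Information bound) Assume (C1) and (C2).*

*(a) The matrices $\mathscr A$ and $\mathscr I$ are positive definite, ${\rm cov}(\Upsilon)=\mathscr I^{-1}$, and*
$$\sigma^2\mathscr A^{-1}\ \le\ \mathscr I^{-1}\ \le\ \mathscr A^{-1}(\mathscr B+\mathscr B_1)\mathscr A^{-1}. \tag{8}$$
*The first inequality is strict in a direction $v$ if and only if $v^{\rm T}\mathscr A^{-1}\mathscr B_1\mathscr A^{-1}v>0$.*

*(b) Suppose that $Y$ given $(X,Z)$ follows a natural exponential family whose variance function $\sigma^2V$ is a polynomial, such as the normal, Bernoulli, Poisson or gamma family. Then $\Upsilon$ is the efficient influence function for $\Theta$. The limit law of any regular estimator, even one that uses the complete curves, is a convolution of ${\rm Normal}(0,\mathscr I^{-1})$ with another law.*

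**Remark:** The matrix $\sigma^2\mathscr A^{-1}$ is the covariance without first-step error. In the setting of (b), a contrast whose variance is inflated by the plug-in approach is therefore inflated for every regular estimator. The amount of inflation can be much smaller, as Section 5 shows.

## 4 Estimation With Discretely Observed Curves

### 4.1 Background

A score estimated from (2) has an error of order $m^{-1/2}$, which a nonlinear link converts into bias. We replace the estimated score by a random signed measure $\nu$, chosen so that $\nu(\Phi)=\int\Phi\,d\nu$ is nearly unbiased for every smooth $\Phi$.

**Assumption (C3)** $\ \liminf_{n\to\infty}m\,n^{-1/s}\log n>0$.

Discarding measurements if necessary, assume $m\le n$. Divide each subject's measurements into $p+2$ blocks of size $m'=\lfloor m/(p+2)\rfloor$: a design block and blocks $0,1,\dots,p$. Divide the subjects into four equal folds, discarding at most three, and let $\mathbb P_k$ denote the average over fold $k$. Undefined ratios and inverses are set to zero.

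### 4.2 Principal Components and Corrected Scores

Partition $[0,1]$ into $J=\lceil n^{1/4}\log n\rceil$ equal intervals, and let $I(t)$ be the interval containing $t$. Let $\hat f$ be the histogram density estimator based on the times in all design blocks. For each subject, let $X_l^*$ be the average over block $l$ of the functions $JW1_{I(t)}(\cdot)/\hat f(t)$.

As in Yao, Müller and Wang (2005), we pool products of distinct measurements. Set $\hat\mu_X=\mathbb P_1X_0^*$, and let $\hat R$ be the symmetric part of $\mathbb P_1\{(X_0^*-\hat\mu_X)\otimes(X_1^*-\hat\mu_X)\}$. Let $\hat\psi_j$ be the eigenfunction for its $j$th largest eigenvalue.

For a measurement $(t,W)$ on a subject outside fold 1, let $Q_j$ be
$$W\hat\psi_j(t)/\hat f(t)-\langle\hat\mu_X,\hat\psi_j\rangle,$$
clipped to $[-m^{1/8},m^{1/8}]$. Put $\tilde\xi_j=E(Q_j\mid X)$. Here and below, $E$ and the norm $\|\cdot\|_2=(E|\cdot|^2)^{1/2}$ refer to a new subject, with earlier estimates held fixed.

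**LEMMA 1** *Under (C2) and (C3), $|\tilde\xi-\xi|\le o_p(n^{-1/4})\|X\|_L^{k_0}$ for a constant $k_0$, and*
$$\big\|\tilde\xi_j-\xi_j+\mathbb P_1\xi_j-\langle X^c,\mathbb P_1(\xi_jG_jX^c)\rangle\big\|_2=o_p(n^{-1/2}).$$
*With probability tending to one, $E(Q_j^2\mid X)\le C\|X\|_L^2$.*

We now construct $\nu$. Let $\hat\xi_j$ and $\tau_j^2-1$ be the averages of $Q_j$ and $Q_j^2$ over block 0. Set
$$\Delta_j=5\tau_j(\log n/m')^{1/2},\qquad L=\max\{1,\lfloor \log m/(1000p)\rfloor\}.$$
Let $v_1,\dots,v_{m'}$ be the values of $(Q_j-\hat\xi_j)/\Delta_j$ in block $j$. Let $\hat y_l$ be the average of all products of $l$ of these values with distinct indices, with $\hat y_0=1$. Obtain $\hat T_l$ from the Chebyshev polynomial $T_l(y)$ by replacing each power $y^k$ by $\hat y_k$.

Consider the signed measure with density
$$1+2\sum_{l=1}^{2L}\min(1,\,2-l/L)\,\hat T_l\,T_l(y) \tag{9}$$
relative to the arcsine distribution on $[-1,1]$. Let $\nu_j$ be its image under $y\mapsto\hat\xi_j+\Delta_jy$. If the total variation exceeds $e^{10L}$, take $\nu_j$ to be the point mass at $\hat\xi_j$ instead. Finally, put $\nu=\nu_1\times\dots\times\nu_p$.

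**LEMMA 2** *Assume (C2) and (C3), let $n$ be large, and suppose that the last bound of Lemma 1 holds. Outside an event of probability $O(n^{-8})$ determined by $X$ and block 0, the following hold.*

*(a) The measure $\nu$ has mass one and total variation at most $m^{1/100}$. It is supported in the box $\mathbb B=\prod_j[\hat\xi_j-\Delta_j,\hat\xi_j+\Delta_j]$, which contains $\tilde\xi$ and has diameter at most $m^{-1/3}$.*

*(b) For $1\le k\le s$ and $\Phi\in C^k(\mathbb B)$,*
$$\big|E\{\nu(\Phi)\mid X,\text{block }0\}-\Phi(\tilde\xi)\big|\le C\|X\|_L^k\,n^{-k/(2s)}\max_j\operatorname*{osc}_{\mathbb B}(\partial_j^k\Phi)+Cn^{-3}\sup_{\mathbb B}|\Phi| .$$

### 4.3 Asymptotic Results for the Corrected Estimators

#### 4.3.1 The initial estimator

Consider the set of $\vartheta$ that obey the bounds in (C1.3), with $S$ not necessarily centered. Take an $n^{-2/5}$-net of this set, in the Euclidean norm for $(\alpha_1,\alpha_2,\beta,\theta)$ and the supremum norm for $S$. Its log-cardinality can be taken to be $O(n^{1/5})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). With $M'=\mu$, minimize over the net
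$$\mathbb P_2\,\nu\{M(\eta_\vartheta)-Y\eta_\vartheta\}. \tag{10}$$
Then subtract from $S$ its fold-2 average and absorb that constant into $\alpha_1$.

Call the result $(\tilde\Theta,\tilde S)$, with associated $\tilde a$ and $\tilde\eta(\cdot)$. Write $\tilde{\mathcal U}=\tilde\theta^{\rm T}Z_1$, $\tilde\gamma(x)=\tilde\alpha_2^{\rm T}x$ and $r=n^{-3/8}$.

**THEOREM 2** *(Rate of the initial estimator) Under (C1)–(C3),*
$$|\tilde\Theta-\Theta_0|+\|(\tilde S-S_0)(\tilde{\mathcal U})\|_2=O_p(r),\qquad \|(\tilde S'-S_0')(\tilde{\mathcal U})\|_2=O_p(r^{1/2}).$$
*Both differences, as functions of $Z_1$, tend to zero in probability uniformly on $\mathscr D$.*

#### 4.3.2 The refined estimator

Let $\tilde D(x)$ be (3) evaluated at the initial estimator, with $x$ in place of $\xi$ and $\mathbb P_2$ in place of $E$. Let $\hat X$ be the projection of $X_0^*-\hat\mu_X$ onto step functions on $\lceil m^{1/2}\rceil$ equal intervals. Put $\hat\eta=\tilde\eta(\hat\xi)$ and $\hat\gamma=\tilde\gamma(\hat\xi)$. Obtain $\hat F$ and $\hat\phi$ from (4) by substituting the initial estimator, $\hat\xi$, $\hat X$ and $\hat R$. Let $\hat{\mathbf D}=(\tilde D(\hat\xi),\hat F)$.

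**Stage 1 (Projection).** Partition $[-u_0,u_0]$ into $N=\lceil n^{1/3}\rceil$ equal bins, and let $\chi_b$ indicate that $\tilde{\mathcal U}$ is in bin $b$. With $\zeta=\nu\{\mu'(\tilde\eta)\tilde\gamma\}$, compute
$$\hat A_b=\mathbb P_3\{\chi_b\zeta\rho(\hat\eta)\hat{\mathbf D}\},\qquad \hat B_b=\mathbb P_3\{\chi_b\zeta\rho(\hat\eta)\hat\gamma\},\qquad\hat\varpi_b=\mathbb P_3\chi_b .$$
Let $\hat\pi_b^\circ$ and $\hat\kappa_b$ be $\hat A_b/\hat B_b$ and $\hat\varpi_b/\hat B_b$, each projected onto the ball of radius $\log n$. Set
$$\hat\lambda=\frac{\sum_b\hat\varpi_b\hat\pi_b^\circ}{\sum_b\hat\varpi_b\hat\kappa_b},\qquad\hat\pi_b=\hat\pi_b^\circ-\hat\lambda\hat\kappa_b,\qquad \hat{\mathbf D}^\perp=\hat{\mathbf D}-\hat\gamma\sum_b\chi_b\hat\pi_b,\qquad \hat H=\rho(\hat\eta)\hat{\mathbf D}^\perp .$$

**Stage 2 (Weighted update).** Compute $\hat{\mathscr C}$, $\hat{\mathscr I}$ and $\hat{\mathscr K}=(I,-\hat{\mathscr C})$ from (6), using
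$$\hat\Omega=\mathbb P_4\{\mu'(\hat\eta)\hat H\otimes\hat{\mathbf D}^\perp\},\qquad \hat\Sigma=\mathbb P_4(\hat\phi\otimes\hat\phi),\qquad\hat\sigma^2=\frac{\mathbb P_4\{Y-\mu(\hat\eta)\}^2}{\mathbb P_4V\{\mu(\hat\eta)\}} .$$
Form the update $\tilde\Theta+(\hat{\mathscr K}\hat\Gamma)^{-1}\hat{\mathscr K}\hat\Psi$, where
$$\hat\Psi=\mathbb P_4\Big(\big[Y-\nu\{\mu(\tilde\eta)\}\big]\hat H+\hat\lambda\tilde S(\tilde{\mathcal U})\Big),\qquad\hat\Gamma=\mathbb P_4\big[\hat H\otimes\nu\{\mu'(\tilde\eta)\tilde D\}\big]. \tag{11}$$

The refined estimator $\hat\Theta$ is the average of these updates over the four cyclic permutations of the folds. No step requires knowledge of $s$.

**THEOREM 3** *(Asymptotic normality and efficiency of the refined estimator) Under (C1)–(C3),*
$$\sqrt n(\hat\Theta-\Theta_0)=n^{-1/2}\sum_{i=1}^n\Upsilon_i+o_p(1)\ \to\ {\rm Normal}(0,\mathscr I^{-1}),$$
*and $\hat{\mathscr I}\to\mathscr I$ in probability. In the setting of Theorem 1(b), $\hat\Theta$ is regular and efficient. If $\hat{\mathscr C}$ is replaced by zero, the expansion holds with $\Upsilon_0$ in place of $\Upsilon$.*

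### 4.4 Necessity of the Sampling Condition

**THEOREM 4** *(Sharpness over $C^s$ links) Let $s\ge2$, and let $m_n$ be any sequence for which (C3) fails. There is a known inverse link $\mu:\mathbb R\to(0,1)$ satisfying (C1.2) with the following property. For every sequence of estimators $\check\Theta$, there is a distribution with Bernoulli response, satisfying (1), (C1) and (C2) and not depending on $n$, under which $\sqrt n(\check\Theta-\Theta_0)$ is not bounded in probability. This holds even if the times are known to be uniform and the errors standard normal.*

**Remarks:**

1. By Theorems 3 and 4, root-$n$ estimation under (C1) and (C2) is possible for every $C^s$ link if and only if (C3) holds. Under (C3), discrete noisy sampling costs nothing to first order.

2. For an infinitely differentiable link such as the logistic, $m\ge n^{\epsilon}$ suffices for any $\epsilon>0$, provided (C2.3) holds for every $s$. Theorem 4 does not exclude smaller $m$ for particular links.

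3. We ask for less smoothness of $X$, $V$ and $f$ than LWC, and for no smoothness of conditional moments in $Z$. On the other hand, we state conditions that they do not list. These are the boundedness, convexity and nondegeneracy requirements in (C1), the independence of the sampling mechanism from $Y$, and the conditional moment bounds (C2.3).

## 5 An Example

Let $Z=(Z_1,Z_2)$, with $Z_1$ uniform on $[-1,1]$. Let $Z_2$, $\xi_1$ and $\varsigma$ be symmetric random signs, all four variables being independent. For $0<\omega<1$, put
$$\xi_2=(\omega/2)^{1/2}(Z_2+\varsigma),\qquad X(t)=\xi_1+\xi_2\sqrt2\sin(2\pi t).$$
The eigenvalues are $1$ and $\omega$. Take $p=1$, $a=1+Z_1$ and $Y=a\xi_1+\beta^{\rm T}Z+{\rm Normal}(0,1)$.

Here $D=(\xi_1,Z_1,Z_2)$. The nonzero coordinates of $\phi$ are $-Z_1$, $-\xi_1$ and $\xi_1\xi_2/(1-\omega)$, and they are uncorrelated. The matching coordinates of $F$ are $\xi_1$, $a$ and $a\xi_2$. The projection changes neither these coordinates of $F$ nor $D$, and the pair $(Z_2,a\xi_2)$ is orthogonal to the others.

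The calculation for $\beta_2$ is therefore scalar, with $\mathscr A=1$, $\Omega_{DF}=(\omega/2)^{1/2}$, $\Omega_{FF}=4\omega/3$ and $\Sigma=\omega/(1-\omega)^2$. Writing $k=\omega^2/(1-\omega)^2$, we obtain
$$\text{plug-in variance}=1+\frac k2,\qquad\text{efficient variance}=\frac{6+8k}{6+5k}<\frac85 .$$
Centering plays no role for $\beta_2$, and the first value is exactly the one given by Theorem 4 of LWC. The ratio of the two variances is unbounded as $\omega\uparrow1$.

**Table 1.** Asymptotic variances for $\beta_2$. The variance with known scores is 1.

| $\omega$ | 0.5 | 0.6 | 0.8 | 0.9 |
|---|---|---|---|---|
| Plug-in | 1.50 | 2.13 | 9.00 | 41.50 |
| Efficient | 1.27 | 1.39 | 1.56 | 1.59 |

## 6 Conclusions

Under (C1) and (C2), we have found the information bound for the parametric part of the single-index interaction model in the standard exponential families. We have also found the exact order of $m$ needed for root-$n$ estimation over $C^s$ links. One estimator attains both.

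The results concern $\Theta$, a fixed number of components and random observation times. We have not revisited the pointwise limit law for the estimator of $S$ in Theorem 4 of LWC. Our estimator is designed to establish attainability: its initial stage searches a large net, and its constants are not tuned for finite samples.

## References

Ackerberg D, Chen X, Hahn J, Liao Z. Asymptotic efficiency of semiparametric two-step GMM. Review of Economic Studies 2014;81:919–943.

Adams RA, Fournier JJF. Sobolev Spaces. 2nd Edition. Academic Press; 2003.

Bonhomme S, Jochmans K, Newey WK, Weidner M. Higher-order Neyman orthogonality in moment-condition models. 2026. arXiv:2605.10842.

Cai TT, Low MG. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Annals of Statistics 2011;39:1012–1041.

Chernozhukov V, Chetverikov D, Demirer M, Duflo E, Hansen C, Newey W, Robins J. Double/debiased machine learning for treatment and structural parameters. Econometrics Journal 2018;21:C1–C68.

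Chou C-C, Chiou J-M. Functional regression with interacting latent mean and variance processes. 2026. arXiv:2611.16842.

Cook RD, Helland IS, Su Z. Envelopes and partial least squares regression. Journal of the Royal Statistical Society, Series B 2013;75:851–877.

DeVore RA, Lorentz GG. Constructive Approximation. Springer; 1993.

Dhaene G, Jochmans K. Split-panel jackknife estimation of fixed-effect models. Review of Economic Studies 2015;82:991–1030.

Fan J. On the optimal rates of convergence for nonparametric deconvolution problems. Annals of Statistics 1991;19:1257–1272.

Han Y, Jiao J, Weissman T. Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. Conference on Learning Theory; 2018.

Henderson CR. Best linear unbiased estimation and prediction under a selection model. Biometrics 1975;31:423–447.

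Kato T. Perturbation Theory for Linear Operators. Springer; 1995.

Lepski O, Nemirovski A, Spokoiny V. On estimation of the $L_r$ norm of a regression function. Probability Theory and Related Fields 1999;113:221–253.

Li X, Hoch M, Kosorok MR. Linear regression using principal components from general Hilbert-space-valued covariates. 2025. arXiv:2504.16780.

Li Y, Wang N, Carroll RJ. Generalized functional linear models with semiparametric single-index interactions. Journal of the American Statistical Association 2010;105:621–633.

Liu Y, Li Y, Carroll RJ, Wang N. Predictive functional linear models with diverging number of semiparametric single-index interactions. Journal of Econometrics 2022;230:221–239.

Nakamura T. Corrected score function for errors-in-variables models: methodology and application to generalized linear models. Biometrika 1990;77:127–137.

van der Vaart AW. Asymptotic Statistics. Cambridge University Press; 1998.

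van der Vaart AW, Wellner JA. Weak Convergence and Empirical Processes. Springer; 1996.

Wong RKW, Li Y, Zhu Z. Partially linear functional additive models for multivariate functional data. Journal of the American Statistical Association 2019;114:406–418.

Yao F, Müller HG, Wang JL. Functional data analysis for sparse longitudinal data. Journal of the American Statistical Association 2005;100:577–590.

Zhou H, Yao F, Zhang H. Functional linear regression for discretely observed data: from ideal to reality. Biometrika 2023;110:381–393.

## Appendix: Proofs

### A.1 Conventions

Inequalities involving estimates and constants $c,C$ hold on events of probability tending to one. An *envelope* $\mathcal E$ is a nonnegative variable whose conditional moments given $Z$, of each order, are bounded uniformly in $n$. It may change from line to line. We write $\Lambda_n\Rightarrow\Lambda$ if ${\rm ess\,sup}\,E(\|\Lambda_n-\Lambda\|^k\mid Z)=o_p(1)$ for every $k$. Under (C3), $n^{1/(2s)}\le m\le n$ for large $n$, so $L\asymp\log n$.

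By (C1.4) and (C2.3), for a sufficiently large $K$,
$$E\big\{(1,\xi^{\rm T})^{\rm T}(1,\xi^{\rm T})\,1(\|X\|_L\le K)\mid Z\big\}\ge cI. \tag{A.1}$$
Since $w$ is bounded below on $\{\|X\|_L\le K\}$, we have $E(w\gamma^2\mid Z)\ge c$. Thus $A$, $B$, $1/B$ and $\pi$ are bounded.

We use one standard perturbation fact for a simple isolated eigenvalue (Kato, 1995). For self-adjoint $R'$ near $R$, the corresponding unit eigenfunction depends smoothly on $R'$ and equals
$$\psi_j+G_j(R'-R)\psi_j+O(\|R'-R\|^2). \tag{A.2}$$
The operator $G_j$ also depends continuously on $R$ in operator norm.

### A.2 Proof of Theorem 1

**Part (a).** Suppose $\delta^{\rm T}\mathscr A\delta=0$, where $\delta=(\delta_1,\delta_2,\delta_\beta,\delta_\theta)$. Then $\delta^{\rm T}D+\gamma e(\mathcal U)=0$ for some $e$ with $Ee(\mathcal U)=0$. By (A.1), $\delta_\beta^{\rm T}Z=0$, so $\delta_\beta=0$, and also
$$\delta_1+S_0(\mathcal U)\dot\alpha_2\delta_2+\alpha_{2,0}\Big((\dot\theta\delta_\theta)^{\rm T}\big[S_0'(\mathcal U)Z_1-E\{S_0'(\mathcal U)Z_1\}\big]+e(\mathcal U)\Big)=0 .$$
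Taking expectations gives $\delta_1=0$. Since $\dot\alpha_2\delta_2\perp\alpha_{2,0}$ and $S_0(\mathcal U)$ is nondegenerate, $\delta_2=0$.

It follows that $S_0'(\mathcal U)(\dot\theta\delta_\theta)^{\rm T}Z_1$ is a function of $\mathcal U$. But $\dot\theta\delta_\theta\perp\theta_0$, $Z_1$ has a density, and $S_0'(\mathcal U)\neq0$ with positive probability. Hence $\delta_\theta=0$, and $\mathscr A>0$.

Completing the square gives
$$\sigma^2\delta^{\rm T}\mathscr I\delta=\min_u\big[E\{w(\delta^{\rm T}D^\perp+\langle\Sigma^{1/2}u,F^\perp\rangle)^2\}+\sigma^2\|u\|^2\big].$$
The minimum is attained, so $\mathscr I>0$.

From (6), $\mathscr C(\sigma^2+\Omega_{FF}\Sigma)=\Omega_{DF}\Sigma$. Therefore
$$\mathscr K\Omega_F\Sigma=\sigma^2\mathscr C,\qquad\mathscr K\Omega_D=\sigma^2\mathscr I. \tag{A.3}$$
The covariance of $\varepsilon\mathbf D^\perp-\Omega_F\phi$ is $\mathscr W=\sigma^2\Omega+\Omega_F\Sigma\Omega_F^*$, and (A.3) gives $\mathscr K\mathscr W=\sigma^2\Omega_D^*$. Consequently ${\rm cov}(\Upsilon)={\rm cov}(\Upsilon,\Upsilon_0)=\mathscr I^{-1}$. Thus ${\rm cov}(\Upsilon_0)-\mathscr I^{-1}={\rm cov}(\Upsilon_0-\Upsilon)\ge0$.

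Finally, $\mathscr N=\mathscr C\Omega_{FD}$ is nonnegative definite and has the same null space as $\mathscr B_1$. The remaining assertions follow from
$$\sigma^{-2}\mathscr I^{-1}-\mathscr A^{-1}=\mathscr A^{-1}\{\mathscr N+\mathscr N(\mathscr A-\mathscr N)^{-1}\mathscr N\}\mathscr A^{-1}.$$

**Part (b).** Take $\delta\in\mathbb R^q$, a bounded mean-zero function $b(X,Z)$, and a polynomial $e$ with $Ee(\mathcal U)=0$. Define a path as follows. Give $(X,Z)$ density $1+tb$ relative to its true law, and compute the scores under that law. Set $\Theta_t=\Theta_0+t\delta$ and
$$S_t=S_0+te-E_t(S_0+te)(\theta_t^{\rm T}Z_1).$$
Let $Y$ follow the given family with the resulting mean $\mu(\eta_t)$.

By (A.2), $\eta_t$ is continuously differentiable in $t$, with $|\eta_t|+|\partial_t\eta_t|\le C\|X\|_L$. The conditional moments of $Y$ are polynomials in its mean, so the path satisfies (C1) and (C2) for small $|t|$. At $t=0$,
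$$\partial_t\xi_j=-E(b\xi_j)+\langle X^c,E(b\xi_jG_jX^c)\rangle .$$
The root density is continuously differentiable in $t$, and the Fisher information is finite and continuous by (C2.3). The path is therefore differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6), with score
$$b+\sigma^{-2}\varepsilon\{D^{\rm T}\delta+\gamma e(\mathcal U)+\langle F,E(b\phi)\rangle\}. \tag{A.4}$$

By (5), the covariance of $\varepsilon\mathbf D^\perp-\Omega_F\phi$ with (A.4) is $\Omega_D\delta$. Hence the covariance of $\Upsilon$ with (A.4) is $\delta$, so $\Upsilon$ is a gradient of $\Theta$.

The scores (A.4) form a linear space whose closure allows all mean-zero, square-integrable $b$ and $e$. For $v\in\mathbb R^q$, choose
$$\delta=\sigma^2v,\qquad b=-v^{\rm T}\mathscr K\Omega_F\phi,\qquad e=-\sigma^2v^{\rm T}\mathscr K\pi .$$
By (A.3), $E(b\phi)=-\sigma^2\mathscr C^*v$, and (A.4) becomes $v^{\rm T}\mathscr K(\varepsilon\mathbf D^\perp-\Omega_F\phi)$. The coordinates of $\Upsilon$ thus lie in the closed tangent space, so $\Upsilon$ is the efficient influence function.

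The convolution theorem (van der Vaart, 1998, Theorem 25.20) completes the proof. The times and errors have fixed laws along these paths and amount to independent randomization. ∎

### A.3 Proof of Lemma 1

**The design.** Let $P$ be the projection onto step functions on the $J$ intervals. Put $\bar f=Pf$ and $\Pi x=P(fx)/\hat f$, so that $E(X_l^*\mid X)=\Pi X$. Summing variances over the intervals gives
$$\|\hat f-\bar f\|_\infty^2=O_p\{J^2/(nm)\}=o_p(n^{-1/2}).$$
Also $P(fx)=\bar fPx+P\{(f-\bar f)(x-Px)\}$, and the last term is $O(J^{-2})\|x\|_L$. Since $J^{-2}=o(n^{-1/2})$, uniformly in Lipschitz $x$ and in supremum norm,
$$\Pi x=Px-(Px)(\hat f-\bar f)/\bar f+o_p(n^{-1/2})\|x\|_L .$$

For Lipschitz $x$ and $x'$, we have $|\langle x',Px-x\rangle|=|\langle x'-Px',x-Px\rangle|\le J^{-2}\|x\|_L\|x'\|_L$. The quantity $\langle x'Px,(\hat f-\bar f)/\bar f\rangle$ is a centered average of $nm'$ independent terms bounded by $C\|x\|_L\|x'\|_L$. Integrating squares over two independent copies of $X^c$ gives the second of the bounds
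$$\|\Pi x-x\|_\infty\le o_p(n^{-1/4})\|x\|_L,\qquad\|R^{1/2}(\Pi-I)R^{1/2}\|_{\rm HS}=o_p(n^{-1/2}). \tag{A.5}$$
The first is immediate from the expansion of $\Pi x$.

**The covariance.** Write $X_l^*-\Pi\mu_X=\Pi X^c+e_l$. Given $X$, the $e_l$ are independent and centered, with
$$E(\|e_l\|^2\mid X)\le C\|X\|_L^2J/m,\qquad E(\langle e_l,v\rangle^2\mid X)\le C\|X\|_L^2\|v\|^2/m .$$
Hence $\|\mathbb P_1X_l^*-\Pi\mu_X\|=o_p(n^{-1/4})$. Up to $o_p(n^{-1/2})$, $\hat R$ is therefore the symmetric part of $\mathbb P_1\{(\Pi X^c+e_0)\otimes(\Pi X^c+e_1)\}$. This average has mean $\Pi R\Pi^*$ and Hilbert–Schmidt variance $O\{(1+J/m)^2/n\}=o(n^{-1/2})$. By (A.5) and (A.2),
$$\|\hat R-R\|+\|\hat\psi_j-\psi_j\|=o_p(n^{-1/4}).$$

Let $R_n=\mathbb P_1(X^c\otimes X^c)$. Up to $o_p(n^{-1/2})$, $R^{1/2}(\hat R-R_n)R^{1/2}$ is an average of conditionally i.i.d. terms. Their mean is $(R^{1/2}\Pi R^{1/2})(R^{1/2}\Pi R^{1/2})^*-R^2=o_p(n^{-1/2})$. Their second moment is $o_p(1)$, by (A.5) and the bound $E(\|R^{1/2}e_l\|^2\mid X)\le C\|X\|_L^2{\rm tr}(R)/m$. Thus
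$$\|R^{1/2}(\hat R-R_n)R^{1/2}\|=o_p(n^{-1/2}). \tag{A.6}$$

**The scores.** The function $\psi_j=E(\xi_jX^c)/\omega_j$ is bounded, and $\hat\psi_j$ is a step function. Therefore
$$\|\hat\psi_j\|_\infty\le\|\psi_j\|_\infty+J^{1/2}\|\hat\psi_j-\psi_j\|\le C .$$
The $k$th absolute conditional moment of the unclipped $Q_j$ is then at most $C_k\|X\|_L^k$. This proves the last assertion of the lemma. Taking $k=k_0$ large shows that clipping changes the conditional mean by at most $C\|X\|_L^{k_0}/n$.

Apart from this change,
$$\tilde\xi_j-\xi_j=\langle(\Pi-I)X^c,\psi_j\rangle+\langle(\Pi-I)X^c,\hat\psi_j-\psi_j\rangle+\langle X^c,\hat\psi_j-\psi_j\rangle-\langle\hat\mu_X-\Pi\mu_X,\hat\psi_j\rangle .$$
Each term is $o_p(n^{-1/4})\|X\|_L$, which gives the pointwise bound.

For the expansion, use $\|\langle X^c,v\rangle\|_2=\|R^{1/2}v\|$ and $\psi_j=\omega_j^{-1/2}R^{1/2}\psi_j$. By (A.5), the first two terms have norm $o_p(n^{-1/2})$. Since $G_j$ commutes with $R^{1/2}$, (A.2) and (A.6) show that the third is within $o_p(n^{-1/2})$ of
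$$\langle X^c,G_jR_n\psi_j\rangle=\langle X^c,\mathbb P_1(\xi_jG_jX^c)\rangle .$$
In the fourth, replacing $\hat\psi_j$ by $\psi_j$ costs $o_p(n^{-1/2})$. The resulting inner product differs from $\mathbb P_1\xi_j$ by an average of centered terms with variance $o_p(1)$. ∎

### A.4 Proof of Lemma 2

Condition on $X$, fix $j$, and put $v=E(Q_j^2\mid X)$. Call a block *good* if its average of $Q_j^2$ is within 1 of $v$, and its average of $Q_j$ is within $(4\sqrt v+1)(\log n/m')^{1/2}$ of $\tilde\xi_j$. Since $|Q_j|\le m^{1/8}$, the Hoeffding and Bernstein inequalities show that a block fails to be good with probability at most $4n^{-8}$.

Suppose block 0 is good for every $j$. Then $v\le\tau_j^2\le v+2$, and $y=(\tilde\xi_j-\hat\xi_j)/\Delta_j$ lies in $[-1,1]$. Part (a) follows from $\tau_j\le2m^{1/8}$, from $e^{10Lp}\le m^{1/100}$, and from the fact that each $T_l$, $l\ge1$, has arcsine mean zero.

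For (b), condition also on block 0. Then $E\hat y_l=y^l$. For complex $z$,
$$\Big|\prod_i(1+zv_i)\Big|^2\le\exp\Big(2|z|\,\Big|\sum_iv_i\Big|+|z|^2\sum_iv_i^2\Big).$$
The coefficient of $z^l$ in the product is $\binom{m'}l\hat y_l$, and $\binom{m'}l\ge(m'/l)^l$. Cauchy's formula on $|z|=l/m'$ gives
$$|\hat y_l|\le\exp\{l|\bar v|+l^2\,\overline{v^2}/(2m')\},$$
where bars denote averages over block $j$. If that block is good, then $|\bar v|\le2$ and $\overline{v^2}\le6\tau_j^2/\Delta_j^2\le m'/\log n$. As $2L\le\log n$, we get $|\hat y_l|\le e^{3l}$ for $l\le2L$.

Without restricting block $j$, independence gives
$$E\Big|\prod_i(1+zv_i)\Big|^2\le\exp(2m'|z||y|+m'|z|^2Ev_1^2),$$
and $Ev_1^2\le m'/\log n$. The same contour integral yields $(E\hat y_l^2)^{1/2}\le e^{3l}$.

The absolute coefficients of $T_l$ sum to at most $3^l$. The total variation of (9) is therefore at most $1+2\sum_{l=1}^{2L}(3e^3)^l\le e^{10L}$, both on a good block and in root mean square. By Cauchy–Schwarz, the replacement by a point mass changes the expected measure by at most $n^{-3}$ in total variation.

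Before that replacement, the expected integral of a function against (9) is the de la Vallée Poussin mean of its Chebyshev series, evaluated at $y$. This operator is twice one Fejér mean minus another. It has norm at most 3 and reproduces polynomials of degree $L$, so its error is at most four times the error of best approximation.

For $\Phi\in C^k[-1,1]$ and $L>k$, Jackson's theorem bounds the error of best approximation by $C_kL^{-k}{\rm osc}(\Phi^{(k)})$ (DeVore and Lorentz, 1993, Chapter 7). After rescaling, $L^{-1}$ becomes
$$\Delta_j/L\le C\|X\|_L(m\log n)^{-1/2}\le C\|X\|_Ln^{-1/(2s)} .$$
The $\nu_j$ are conditionally independent, and their expectations have bounded total variation. Replacing these expectations by the point masses at $\tilde\xi_j$, one coordinate at a time, proves (b). ∎

In the remaining proofs, on the exceptional event of Lemma 2 we redefine $\hat\xi=\tilde\xi$ and let $\nu$ be the point mass at $\tilde\xi$. This changes the estimators with probability $O(n^{-7})$, and the conclusions of the lemma then hold without exception. In particular,
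$$|\nu(\Phi)-\Phi(\tilde\xi)|\le m^{-1/4}\sup_{\mathbb B}|\nabla\Phi|. \tag{A.7}$$
Points of $\mathbb B$ have norm at most $C\|X\|_L$, so (C2.3) supplies envelopes there. By (C2.1), $\Phi$ may depend on $(Y,X,Z)$ and block 0 if we also condition on these.

### A.5 Proof of Theorem 2

Let $\ell_\vartheta$ be the summand in (10) minus its value at $\vartheta_0$. Put $d_\vartheta(Z)=|a_\vartheta-a|+|\beta-\beta_0|$ and $d_\vartheta=\|d_\vartheta(Z)\|_2$. By (A.7), $|\ell_\vartheta|\le\mathcal E\,d_\vartheta(Z)$, with one envelope for all $\vartheta$.

**The mean.** We have $E\ell_\vartheta=E\nu(\Phi)$, where
$$\Phi=M(\eta_\vartheta)-M(\eta_0)-\mu(\eta)(\eta_\vartheta-\eta_0).$$
Since $M\in C^{s+1}$, both $\Phi$ and $\partial_j^s\Phi$ are bounded on $\mathbb B$ by $\mathcal E\,d_\vartheta(Z)$. Lemma 2 gives $|E\ell_\vartheta-E\Phi(\tilde\xi)|\le Cn^{-1/2}d_\vartheta$.

By Lemma 1, $\|\tilde\xi-\xi\|_2=O_p(n^{-1/2})$. Replacing $\mu(\eta)$ by $\mu\{\eta_0(\tilde\xi)\}$ in $\Phi(\tilde\xi)$ therefore changes its mean by $O_p(n^{-1/2})d_\vartheta$. What remains is the Taylor remainder of the convex function $M$. It lies between $0$ and $\mathcal E\,d_\vartheta(Z)^2$, and is at least $c\{(\eta_\vartheta-\eta_0)(\tilde\xi)\}^2$ on $\{\|X\|_L\le K\}$.

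By the pointwise bound in Lemma 1, (A.1) also holds for $\tilde\xi$. Uniformly in $\vartheta$, therefore,
$$c\,d_\vartheta^2-O_p(n^{-1/2})d_\vartheta\le E\ell_\vartheta\le C d_\vartheta^2+O_p(n^{-1/2})d_\vartheta .$$

**The fluctuation.** Truncation to $\{\mathcal E\le n^{1/20}\}$ affects no subject with probability tending to one, and changes the means by $O(n^{-1})$. The variances are at most $Cd_\vartheta^2$. Bernstein's inequality and a union bound give, throughout the net,
$$|(\mathbb P_2-E)\ell_\vartheta|\le C(n^{-2/5}d_\vartheta+n^{-3/4}).$$
The net contains a point with $d_\vartheta\le Cn^{-2/5}$. Comparing the minimizer with this point gives
$$\|\tilde a-a\|_2+|\tilde\beta-\beta_0|=O_p(r).$$
Hoeffding's inequality and the same union bound give, uniformly over the net,
$$|(\mathbb P_2-E)S(\theta^{\rm T}Z_1)|+|(\mathbb P_2-E)\{S'(\theta^{\rm T}Z_1)Z_1\}|=O_p(n^{-2/5}). \tag{A.8}$$

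**The parameters.** Taking the expectation of $\tilde a-a$ and using (A.8) gives $\tilde\alpha_1-\alpha_{1,0}=O_p(r)$. Projecting $\tilde a-a$ orthogonally to $\tilde\alpha_2$ then gives
$$\|S_0(\mathcal U)\|_2\sin\angle(\tilde\alpha_2,\alpha_{2,0})=O_p(r).$$
By the sign convention, $\tilde\alpha_2-\alpha_{2,0}=O_p(r)$. Hence $\|\tilde S(\tilde{\mathcal U})-S_0(\mathcal U)\|_2=O_p(r)$.

Choose a ball of radius $2\epsilon$ in $\mathscr D$ on which $|S_0'(\theta_0^{\rm T}z)|\ge c$. If $\tilde\theta\ne\theta_0$, let $v$ be the unit vector along the component of $\theta_0$ orthogonal to $\tilde\theta$. On the concentric ball of radius $\epsilon$, the shift $z\mapsto z+\epsilon v$ leaves $\tilde S(\tilde\theta^{\rm T}z)$ unchanged. It changes $S_0(\theta_0^{\rm T}z)$ by at least $c\epsilon\sin\angle(\tilde\theta,\theta_0)$. Integrating over this ball gives $\tilde\theta-\theta_0=O_p(r)$.

Thus $u(z)=(\tilde S-S_0)(\tilde\theta^{\rm T}z)$ has $L^2(\mathscr D)$ norm $O_p(r)$, and its $W^{2,\infty}$ norm is bounded. The derivative rate follows from the interpolation inequality $\|\nabla u\|_{L^2}^2\le C\|u\|_{L^2}\|u\|_{W^{2,2}}$, valid on bounded convex domains (Adams and Fournier, 2003, Theorem 5.2). Uniform convergence follows because $u$ and $\nabla u$ have bounded Lipschitz constants. ∎

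### A.6 Proof of Theorem 3

Write $\tilde\mu'=\mu'\{\tilde\eta(\tilde\xi)\}$ and $H=\rho(\eta)\mathbf D^\perp$.

**Step 1: consistency of the ingredients.** Each function averaged in $X_0^*$ has $L^1$ norm at most $C|W|$. Its projection onto the $\lceil m^{1/2}\rceil$ intervals therefore has $L^2$ norm at most $C|W|m^{1/4}$. By the Marcinkiewicz–Zygmund inequality in Hilbert space, the projection of $e_0$ has norm at most $m^{-1/4}\mathcal E$. Together with (A.5), this gives $\hat X\Rightarrow X^c$.

Lemmas 1 and 2, Theorem 2 and (A.8) now give
$$(\hat\eta,\hat\gamma,\hat{\mathbf D},\hat\phi)\Rightarrow(\eta,\gamma,\mathbf D,\phi).$$
The same convergence holds for $\mu$, $\mu'$, $\rho$ and $V(\mu)$ evaluated at $\hat\eta$ or $\tilde\eta(\tilde\xi)$. To see this, use uniform continuity on $\{\|X\|_L\le K\}$ and (C2.3) on its complement.

**Step 2: the projection.** Let $\varpi_b=E\chi_b$, ignoring bins with $\varpi_b=0$. Let $A_b$ and $B_b$ be the expectations of the summands in $\hat A_b$ and $\hat B_b$ after $\zeta$ is replaced by $\tilde\mu'\tilde\gamma(\tilde\xi)$. By Step 1, $B_b\ge c\varpi_b$ and $\|A_b\|+B_b\le C\varpi_b$.

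The factors multiplying $\zeta$ do not use blocks $1,\dots,p$. Lemma 2 with $k=s-1$ therefore bounds the biases of $\hat A_b$ and $\hat B_b$ by $Cn^{-1/4}\varpi_b$. By (A.7), their variances are at most $C\varpi_b/n$. Setting $\epsilon_b=\|\hat A_b-A_b\|+|\hat B_b-B_b|+|\hat\varpi_b-\varpi_b|$, we obtain
$$\sum_b\epsilon_b^2/\varpi_b=O_p(n^{-1/2}+N/n)=O_p(n^{-1/2}).$$

The vector $\hat\pi_b^\circ$ minimizes $\|\hat A_b-\hat B_bx\|$ over the ball of radius $\log n$, which contains $A_b/B_b$. Hence $\|A_b-B_b\hat\pi_b^\circ\|\le2\epsilon_b\log n$. The same argument applies to $\hat\kappa_b$, so
$$\sum_b\varpi_b^{-1}\big(\|A_b-B_b\hat\pi_b^\circ\|^2+|\varpi_b-B_b\hat\kappa_b|^2\big)=O_p(n^{-1/2}\log^2n). \tag{A.9}$$

Let $\tilde b$ and $b_0$ be the bins containing $\tilde{\mathcal U}$ and $\mathcal U$. Since $\mathcal U$ has a bounded density, $\Pr(\tilde b\ne b_0)=O_p(Nr)=o_p(1)$. For a bounded Hilbert-valued $g(Z)$, put $g_b=E(g\mid b_0=b)$, with $g_b=0$ on null bins. Then
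$$E\|E(g\mid\tilde b)-g_{\tilde b}\|=\sum_b\big\|E[(g-g_b)\{1(\tilde b=b)-1(b_0=b)\}]\big\|\le C\Pr(\tilde b\ne b_0).$$
Also $g_{b_0}\to E(g\mid\mathcal U)$ in $L^1$, because the bin widths tend to zero. Hence $E(g\mid\tilde b)\to E(g\mid\mathcal U)$ in $L^1$, and by boundedness in $L^2$.

Apply this with $g=E(w\gamma\mathbf D\mid Z)$ and $g=E(w\gamma^2\mid Z)$. By Step 1 and (A.9), $\hat\pi^\circ_{\tilde b}\to(A/B)(\mathcal U)$ and $\hat\kappa_{\tilde b}\to1/B(\mathcal U)$ in $\|\cdot\|_2$, in probability. Since $\log n\sum_b|\hat\varpi_b-\varpi_b|=o_p(1)$, we get $\hat\lambda\to\lambda$. Consequently, for every envelope,
$$E(\mathcal E\|\hat H-H\|^2)=o_p(1),\qquad\sum_b\varpi_b^{-1}\|A_b-B_b\hat\pi_b-\varpi_b\hat\lambda\|^2=O_p(n^{-1/2}\log^2n). \tag{A.10}$$

The first bound also holds for $\hat{\mathbf D}^\perp-\mathbf D^\perp$. By the law of large numbers, $\hat\Omega$ and $\hat\Sigma$ are consistent in Hilbert–Schmidt norm, and $\hat\sigma^2$ is consistent. By continuity of (6), so are $\hat{\mathscr K}$ and $\hat{\mathscr I}$.

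**Step 3: the mean of $\hat\Psi$.** Apply Lemma 2 with $k=s$ to $\Phi=\mu(\tilde\eta)$. The oscillation is bounded by a constant times the modulus of continuity of $\mu^{(s)}$ on $[-C\|X\|_L,C\|X\|_L]$ at distance $Cm^{-1/3}$. All moments of this modulus tend to zero, by dominated convergence. Thus
$$E\big([Y-\nu\{\mu(\tilde\eta)\}]\hat H\big)=E\big([\mu(\eta)-\mu\{\tilde\eta(\tilde\xi)\}]\hat H\big)+o_p(n^{-1/2}).$$
In a Taylor expansion of $\mu$, the quadratic term contributes $O_p(r^2\log n)+o_p(n^{-1/2})$. This follows from Theorem 2, the bound $\|\hat H\|\le\mathcal E\log n$, the pointwise bound in Lemma 1 and (A.10). It remains to expand $E[\hat H\tilde\mu'\{\eta-\tilde\eta(\tilde\xi)\}]$.

Put $\delta=\Theta_0-\tilde\Theta$ and
$$e(u)=(S_0-\tilde S)(u)+(\theta_0-\tilde\theta)^{\rm T}\mathbb P_2\{\tilde S'(\tilde{\mathcal U})Z_1\}.$$
We have
$$S_0(\mathcal U)-\tilde S(\tilde{\mathcal U})=(S_0-\tilde S)(\tilde{\mathcal U})+\tilde S'(\tilde{\mathcal U})(\theta_0-\tilde\theta)^{\rm T}Z_1+\mathcal R(Z), \tag{A.11}$$
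where $\|\mathcal R\|_2=O_p(r^{3/2})=o_p(n^{-1/2})$ by Theorem 2. Hence, up to a term with $\|\cdot\|_2$ norm $o_p(n^{-1/2})$,
$$\eta-\tilde\eta(\tilde\xi)=\tilde D(\tilde\xi)^{\rm T}\delta+\tilde\gamma(\tilde\xi)e(\tilde{\mathcal U})+a^{\rm T}(\xi-\tilde\xi). \tag{A.12}$$
We treat these three terms in order.

For the first, Lemma 2 with $k=s-1$, (A.7) and Chebyshev's inequality give
$$\hat\Gamma=E\{\hat H\otimes\tilde\mu'\tilde D(\tilde\xi)\}+O_p(n^{-1/4})=\Omega_D+o_p(1).$$
Since $\delta=O_p(r)$, this term contributes $\hat\Gamma\delta+o_p(n^{-1/2})$.

For the second, take expectations in (A.11) and use $ES_0(\mathcal U)=0$ and (A.8). This gives
$$Ee(\tilde{\mathcal U})=-E\tilde S(\tilde{\mathcal U})+o_p(n^{-1/2}).$$
Also $\|e(\tilde{\mathcal U})\|_2=O_p(r)$. Let $\bar e_b$ be the value of $e$ at the midpoint of bin $b$. Because $e'$ is Lipschitz,
$$\|e(\tilde{\mathcal U})-\bar e_{\tilde b}\|_2\le CN^{-1}\|e'(\tilde{\mathcal U})\|_2+CN^{-2}=O_p(n^{-25/48}).$$
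Up to $o_p(n^{-1/2})$, the contribution of this term is therefore $\sum_b\bar e_b(A_b-B_b\hat\pi_b)$. By (A.10) and Cauchy–Schwarz, this equals
$$\hat\lambda\sum_b\varpi_b\bar e_b+O_p(rn^{-1/4}\log n)=-\hat\lambda E\tilde S(\tilde{\mathcal U})+o_p(n^{-1/2}).$$
It cancels the mean of the term $\hat\lambda\tilde S(\tilde{\mathcal U})$ in (11).

For the third, let $\phi^\circ$ be $\phi$ with its first coordinate set to zero. Lemma 1 gives $a^{\rm T}(\xi-\tilde\xi)=-\langle F,\mathbb P_1\phi^\circ\rangle+o_p(n^{-1/2})$ in $\|\cdot\|_2$. By (A.10), this term contributes $-\Omega_F\mathbb P_1\phi^\circ+o_p(n^{-1/2})$.

**Step 4: conclusion.** By (A.7), Step 1 and (A.10), the summand of $\hat\Psi$ converges in mean square to the centered variable $\varepsilon\mathbf D^\perp+\lambda S_0(\mathcal U)$. By (5), $\lambda S_0(\mathcal U)=-\Omega_F(\phi-\phi^\circ)$. Chebyshev's inequality on fold 4 and Step 3 give, in Hilbert norm,
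$$\hat\Psi=\hat\Gamma\delta+\mathbb P_4(\varepsilon\mathbf D^\perp)-\Omega_F\{\mathbb P_1\phi^\circ+\mathbb P_4(\phi-\phi^\circ)\}+o_p(n^{-1/2}).$$

Multiply by $(\hat{\mathscr K}\hat\Gamma)^{-1}\hat{\mathscr K}$, which converges in probability to $(\mathscr K\Omega_D)^{-1}\mathscr K$. The term $\delta$ cancels the error of $\tilde\Theta$. Averaging over the cyclic permutations turns both $\mathbb P_1$ and $\mathbb P_4$ into the full sample mean, which proves the expansion.

The central limit theorem and Theorem 1(a) give the limit law. In the setting of Theorem 1(b), an estimator that is asymptotically linear in the efficient influence function is regular and efficient (van der Vaart, 1998, Lemma 25.23). The same proof applies with $\hat{\mathscr K}=\mathscr K=(I,0)$. ∎

### A.7 Proof of Theorem 4

**A submodel.** Take $p=1$, $Z=(1,Z_1)$ and constant curves $X(t)\equiv x$. Let $(x,Z_1)$ have density $h$ on $[-1,1]^2$, and let
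$$\Pr(Y=1\mid x,Z_1=z)=\mu(\eta),\qquad\eta=(2+z)x+b,\qquad b\in[0,1].$$
This is model (1) with $\psi_1=1$, $\alpha_1=2+EZ_1$, $S(z)=z-EZ_1$ and $\beta=(b+2Ex,\,Ex)$. In particular, $b=\beta_1-2\beta_2$ is a linear function of $\Theta$.

With uniform times and standard normal errors, $(Y,Z_1,\bar W)$ is sufficient for each subject, where $\bar W=x+{\rm Normal}(0,1/m)$. Let $h_0(x,z)\propto\exp\{-1/(1-x^2)\}$. For any $C^s$ link with $\mu'>0$, conditions (C1) and (C2) hold with $u_0=1$ and $K_0=10$ whenever $h/h_0$ is bounded away from zero and infinity.

**The construction.** Start with the logistic function $\mu_0$ and the pair $(h_0,0)$. Fix a smooth function $\chi$ equal to 1 on $[-5,5]$ and supported in $[-6,6]$. Let $c_1>0$ be small, and put $c_{l+1}=\min(c_l/2,n_l^{-2})$, where $n_l$ is chosen at stage $l$. With $n=n_l$ and $m=m_{n_l}$, set
$$K_l=\max\{(32m\log n)^{1/2},\,n^{1/(4s)}\},\qquad A_l=c_lK_l^{-s},\qquad\delta_l=c_lA_l,$$
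$$\mu_l(u)=\mu_{l-1}(u)+A_l\chi(u)\cos(K_lu).$$
The increments have $C^s$ norm $O(c_l)$. For small $c_1$, the $\mu_l$ converge in $C^s$ to a function $\mu$. All these functions take values in $(0,1)$ and have derivatives in $(0,1)$.

At stage $l$, each of the $2^{l-1}$ existing pairs $(h,b)$ has two successors, namely itself and $(h^+,b+\delta_l)$. Here $h^+$ is the normalization of
$$h^\sharp=h\,[1-2v\cos\{K_l(\eta+\delta_l)\}],\qquad v=\frac{\mu_{l-1}(\eta+\delta_l)-\mu_{l-1}(\eta)}{A_l}=c_l\int_0^1\mu_{l-1}'(\eta+t\delta_l)\,dt .$$
We have $|v|\le c_l$, and every $x$-derivative of $v$ is bounded independently of $n_l$.

Each sequence $\iota\in\{0,1\}^{\mathbb N}$ selects a path of successors, with a limiting pair $(h_\iota,b_\iota)$. Here $b_\iota=\sum_l\iota_l\delta_l$, and $h_\iota/h_0$ is bounded away from zero and infinity because $\sum_l c_l\le2c_1$. Let $P_\iota$ be the resulting distribution under the link $\mu$.

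**The two successors are close.** Drop the subscript on $K_l,A_l,\delta_l$. Using $2\cos^2u=1+\cos2u$, the nonoscillating terms cancel exactly:
$$h^\sharp\mu_l(\eta+\delta)-h\mu_l(\eta)=h\Big[\{A-2v\mu_{l-1}(\eta+\delta)\}\cos\{K(\eta+\delta)\}-A\cos(K\eta)-vA\cos\{2K(\eta+\delta)\}\Big].$$
For fixed $z$, this difference and $h^\sharp-h$ are sums of at most three terms ${\rm Re}\{g(x)e^{i\kappa x}\}$ with $\kappa\ge K$. Each $g$ is smooth and supported in $[-1,1]$, and its derivatives are bounded independently of $z$ and $n_l$.

By Fourier inversion, the convolution of such a term with the ${\rm Normal}(0,1/m)$ density is bounded, for every $k$, by
$$C\int|\hat g(t-\kappa)|\,e^{-t^2/(2m)}dt\le Ce^{-K^2/(8m)}+C_kK^{-k}.$$
This follows by splitting the integral at $|t|=\kappa/2$. With $k=16s$, the bound is $O(n^{-4})$. Integrating over $|\bar W|\le\log n$, and using the normal tail outside this range, gives an $L^1$ bound $O(n^{-3})$. In particular $\int h^\sharp=1+O(n^{-3})$.

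Under the link $\mu_l$, the laws of $(Y,Z_1,\bar W)$ for the two successors are therefore within $O(n_l^{-3})$ in total variation. The constant depends only on earlier stages.

Since (C3) fails, $\sqrt n\,K^{-s}\to\infty$ along a subsequence. Choose $n_l>n_{l-1}$ in this subsequence so large that $\sqrt{n_l}\,\delta_l\ge l$ and the distance is at most $n_l^{-2}$ for all $2^{l-1}$ pairs. All later stages together change $h$, $b$ and the link by $O(\sum_{k>l}c_k)=O(n_l^{-2})$, with a constant independent of $l$.

Consequently, if $\iota$ and $\iota'$ differ only in coordinate $l$, their samples of size $n_l$ are within $O(n_l^{-1})$ in total variation, while $|b_\iota-b_{\iota'}|=\delta_l$.

**A single unfavorable distribution.** For any estimator $\check b$ and such a pair, at sample size $n_l$,
$$P_\iota(|\check b-b_\iota|\ge\delta_l/2)+P_{\iota'}(|\check b-b_{\iota'}|\ge\delta_l/2)\ge1-O(n_l^{-1}).$$
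Average over independent fair bits $\iota_1,\iota_2,\dots$ and apply the reverse Fatou lemma. There is then a fixed $\iota$ for which
$$\limsup_{l\to\infty}P_\iota\big(\sqrt{n_l}\,|\check b-b_\iota|\ge l/2\big)\ge\tfrac12 .$$
Taking $\check b=\check\beta_1-2\check\beta_2$ proves the theorem. ∎
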